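\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{Dividend and Capital Injection Optimization with Two Fixed Costs: A Sharp Condition for Three-Level Strategies under Spectrally Negative L\'evy Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an insurer whose reserve is a spectrally negative L\'evy process with finite mean and whose shareholders must cover every deficit. Each dividend costs a fee $c>0$. Each capital injection costs $\phi>1$ per unit plus a fee $K>0$. A \emph{three-level strategy} refills the reserve to $\beta$ at ruin and pays it down to $z_1$ whenever it is at least $z_2$. We prove that such a strategy is optimal, for all initial reserves up to $z_2$, whenever
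\[
K\le \phi\bigl(\sqrt{\phi}+\sqrt{\phi-1}\bigr)^2c+\frac{\phi(\phi-1)\ln\phi}{\Phi_q},
\]
where $\Phi_q$ is the right inverse of the Laplace exponent at the discount rate $q$. No shape or smoothness condition is placed on the L\'evy measure. The first term is the exact distribution-free threshold: for every larger $K$ there is a Cram\'er--Lundberg process for which no three-level strategy is optimal from any initial reserve. For $\phi\le2$ and $c\Phi_q\le1$, the whole bound is best possible up to an absolute factor, even under a positive safety loading. The proof rests on a pathwise method of averaging two impulse strategies.
\end{abstract}

\section{Introduction}\label{sec:1}

The purpose of this paper is to determine when an optimal \emph{impulse dividend and capital injection} (IDCI) strategy has a simple form if both kinds of transaction carry a fixed cost. The uncontrolled reserve is a \emph{spectrally negative L\'evy} (SNL) process with finite mean. The shareholders must keep the reserve non-negative, and they maximize discounted dividends less all discounted costs. A dividend costs a fee $c$, and an injection costs $\phi>1$ per unit plus a fee $K$. The natural candidate is a three-level strategy $(\beta,z_1,z_2)$, which injects up to $\beta$ at ruin and pays down to $z_1$ at $z_2$.

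For dividends paid until ruin, the form of the optimal strategy depends on the claim distribution, and several dividend bands may be needed \cite{AM05,APP15}. The usual criteria for a single band are shape conditions. Loeffen \cite{L09} assumed a log-convex L\'evy density in the problem with a dividend fee, and \cite{LR10} assumed a log-convex tail in a problem with a penalty at ruin. The recent paper \cite{LP26}, on optional injections with a level-dependent proportional cost, also assumes a log-convex tail.

Compulsory injections at a purely proportional cost remove the need for such conditions. This was shown in \cite{APP07} for $c=K=0$. For $c>0$ and $K=0$, Wang, Wang and Wu \cite{WWW18} proved that a $(z_1,z_2)$ strategy with reflection at $0$ is optimal, assuming only piecewise smoothness of the scale function; see also the parallel work \cite{JMP18}. Raising equity has fixed costs too, so one would like to know whether this freedom from shape conditions survives when $K>0$.

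An injection fee has been treated for Brownian motion \cite{HST83}, for diffusions \cite{P08} and for the dual risk model \cite{YYW11}. None of these reserves jumps downwards. For spectrally one-sided L\'evy processes, \cite{Y14} computed the costs of two-sided band strategies in a cash management model and left their optimality open. In the discrete-time cash balance problem, two fixed costs can make simple strategies suboptimal \cite{N70}, and partial descriptions of the optimum are given in \cite{CS09,S07,YD07}. We know of no earlier condition for the optimality of a three-level strategy that leaves the shape of the L\'evy measure unrestricted.

Taking \cite{WWW18} as our starting point, we show that the answer is governed by
\begin{equation}\label{Kstar}
K_0=\phi\bigl(\sqrt{\phi}+\sqrt{\phi-1}\bigr)^2c,
\qquad
K^*=K_0+\frac{\phi(\phi-1)\ln\phi}{\Phi_q},
\end{equation}
where $\Phi_q$ is the right inverse of the Laplace exponent at the discount rate $q$. The contributions are the following.
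\begin{enumerate}
\item[(i)] If $K\le K^*$, a three-level strategy is optimal among all IDCI strategies for every initial reserve $x\le z_2$. Its levels maximize an explicit function of the scale functions (Theorem \ref{main}).
\item[(ii)] A three-level strategy is optimal from zero reserve for \emph{every} SNL process with finite mean if and only if $K\le K_0$ (Corollary \ref{iff}). The processes showing necessity have a negative safety loading.
\item[(iii)] For $\phi\le2$ and $c\Phi_q\le1$, the bound $K^*$ cannot be raised by more than an absolute factor, even for processes with a positive safety loading (Theorem \ref{sharp}).
\item[(iv)] The restriction $x\le z_2$ in (i) cannot be dropped for any $K>0$ (Theorem \ref{sharp}). From a larger initial reserve, the strategy in (i) loses less than $K$.
\end{enumerate}

The condition in (i) can be checked from the mean profit rate $\mu$ alone, because $1/\Phi_q\ge\mu/q$. For instance, a dividend tax of $30\%$ and an issue cost of $5\%$ correspond, after rescaling the objective, to $\phi=1.5$. Then (i) applies whenever $K\le5.59\,c+0.30\max(\mu,0)/q$, whatever the claim distribution.

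We do not verify the Hamilton--Jacobi--Bellman inequality above $z_2$, as is done in \cite{WWW18}, since by (iv) it may fail there. We show instead that it never pays to inject beyond $z_2$. The main tool is Lemma \ref{average}, which averages two impulse strategies path by path at the price of one extra fee. Without its discount factor, the resulting inequality is a two-sided form of Scarf's $K$-concavity \cite{S60}, known in discrete time by backward induction \cite{CS09,S07,YD07}. The pathwise construction shows \emph{when} the extra fee falls due, and this leads to the exact constant in \eqref{Kstar}.

Section \ref{sec:2} sets up the control problem and recalls the fluctuation identities we need. Section \ref{sec:3} evaluates three-level strategies, and Section \ref{sec:4} proves their optimality for $K\le K^*$. Section \ref{sec:5} obtains the sharpness statements from a model with constant claims.

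\section{Formulation of the optimization problem}\label{sec:2}

Let $X=\{X(t);t\ge0\}$ be an SNL process with $X(0)=0$ and non-monotone paths, equipped with the usual augmentation of its natural filtration. We write $\E_x$ for the expectation when $X$ is started from $x$ instead. Let $\psi(\theta)=\ln\E\,\e^{\theta X(1)}$. Throughout, $\mu=\psi'(0+)$ is finite but may have either sign. Fix $q,c,K>0$ and $\phi>1$, and put $k=\phi-1$. Since the mean is finite,
\begin{equation}\label{dom}
\E\sup_{t\ge0}\e^{-qt}|X(t)|<\infty .
\end{equation}
Terms discounted from an infinite time are read as zero.

An IDCI strategy is a sequence of actions $\pi=(T_n,\ell_n)_{n\ge1}$. Here $0\le T_1\le T_2\le\cdots\le\infty$ are stopping times tending to infinity, and $\ell_n$ is a real random variable known at time $T_n$. The action is an injection if $\ell_n>0$, a dividend if $\ell_n<0$, and void if $\ell_n=0$. With initial reserve $x\in\mathbb{R}$, the controlled reserve is
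\[
U(t)=x+X(t)+\sum_{T_n\le t}\ell_n,\qquad t\ge0 .
\]
The strategy is \emph{admissible} if almost surely $U(t)\ge0$ for all $t\ge0$, and
\[
\E\sum_n\e^{-qT_n}\bigl(|\ell_n|+\one_{\{\ell_n\ne0\}}\bigr)<\infty .
\]
An action of size $\ell$ gives the shareholders
\[
g(\ell)=(-\ell-c)\one_{\{\ell<0\}}-(\phi\ell+K)\one_{\{\ell>0\}}.
\]
The value of $\pi$ and the optimal value function are
\[
V_\pi(x)=\E\sum_n\e^{-qT_n}g(\ell_n),\qquad V(x)=\sup_{\pi\text{ admissible}}V_\pi(x).
\]
We call $\pi$ optimal from $x$ if $V_\pi(x)=V(x)$.

Write $g(\ell)=-\ell-\kappa(\ell)$, where $\kappa(\ell)=c\one_{\{\ell<0\}}+(k\ell+K)\one_{\{\ell>0\}}$. Integration by parts gives
\begin{equation}\label{cost}
V_\pi(x)=x+\frac{\mu}{q}-\E\Bigl(q\int_0^\infty\e^{-qt}U(t)\,\dd t+\sum_n\e^{-qT_n}\kappa(\ell_n)\Bigr).
\end{equation}
Hence $V(x)\le x+\mu/q$. A strategy stays admissible when $x$ is increased, so $V$ is non-decreasing. Adding an action at time $0$ shows that
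\begin{equation}\label{jump}
V(x)\ge V(y)+g(y-x),\qquad x,y\in\mathbb{R}.
\end{equation}

Let $\Phi=\Phi_q>0$ be the largest root of $\psi(\theta)=q$. The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$ and is continuous and strictly increasing on $[0,\infty)$. Its Laplace transform is $1/(\psi(\theta)-q)$ for $\theta>\Phi$. Put
\[
\overline W(x)=\int_0^xW(y)\,\dd y,\qquad Z(x)=1+q\overline W(x),\qquad \overline Z(x)=\int_0^xZ(y)\,\dd y .
\]
Define the \emph{insolvency set} by $\I=(-\infty,0)$ if $X$ has bounded variation, and by $\I=(-\infty,0]$ otherwise. Let
\[
\tau^-=\inf\{t\ge0;X(t)\in\I\},\qquad \tau_b^+=\inf\{t\ge0;X(t)\ge b\}.
\]

We use the following standard facts; see \cite[Chapter 8]{K14}, and \cite{APP07,LR10} for \eqref{deficit}. Almost surely, $\tau^-$ equals the first passage time below $0$, and $X(\tau^-)\in\I$ when $\tau^-<\infty$. Also, $\tau^->0$ if $X$ starts outside $\I$. The zero set of $W$ is $\I$, and $\e^{-\Phi x}W(x)$ is non-decreasing and bounded. For $b>0$ and $x\le b$,
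\begin{equation}\label{exit}
\E_x\bigl(\e^{-q\tau_b^+};\tau_b^+<\tau^-\bigr)=\frac{W(x)}{W(b)},\qquad \E_x\bigl(\e^{-q\tau_b^+}\bigr)=\e^{-\Phi(b-x)} .
\end{equation}
For all $x$,
\begin{align}
\E_x\bigl(\e^{-q\tau^-}\bigr)&=Z(x)-\frac{q}{\Phi}W(x),\label{ruin}\\
\E_x\bigl(\e^{-q\tau^-}X(\tau^-)\bigr)&=\overline Z(x)-\mu\overline W(x)-\frac{q-\mu\Phi}{\Phi^2}W(x).\label{deficit}
\end{align}

For $w\in\mathbb{R}$, define
\[
G_w(x)=\E_x\bigl(\e^{-q\tau^-}(w+\phi X(\tau^-))\bigr).
\]
Then $G_w(x)=w+\phi x$ on $\I$. By \eqref{ruin} and \eqref{deficit}, $G_w$ differs by a multiple of $W$ from
\begin{equation}\label{Gform}
\phi\bigl(\overline Z+\mu/q\bigr)+(w-\phi\mu/q)Z ,
\end{equation}
so it is continuous on $[0,\infty)$. By \eqref{dom} and dominated convergence, $G_w(x)\to0$ as $x\to\infty$. The strong Markov property and \eqref{exit} give the following familiar fact.

\medskip
\noindent\textbf{(M)} \emph{If $f=G_w+\gamma W$ with $w,\gamma\in\mathbb{R}$, then $\e^{-q(t\wedge\tau^-)}f(X(t\wedge\tau^-))$ is a martingale from every starting point.}
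\medskip

\noindent By \eqref{dom}, this martingale is uniformly integrable when stopped at any $\tau_b^+$.

\section{The $(\beta,z_1,z_2)$ type strategy}\label{sec:3}

Let $z_2<\infty$ and $\beta,z_1\in[0,z_2)\setminus\I$. The \emph{three-level strategy} $(\beta,z_1,z_2)$ pays the reserve down to $z_1$ whenever it is at least $z_2$. It injects up to $\beta$ whenever the reserve is in $\I$, and otherwise does nothing. After each action the reserve restarts from $\beta$ or $z_1$ and needs a positive time to reach the next action. Together with \eqref{dom}, this shows that the strategy is admissible. In particular, $V$ is finite.

We first stop at ruin. For any $0\le z_1<z_2$, pay dividends by the above rule, inject nothing, and let $\sigma$ be the first time the reserve is in $\I$. If $z_1\in\I$, this happens at the latest immediately after the first dividend. Let $f_w(x)$ be the expected discounted sum of the net dividends up to $\sigma$ and of a terminal payment $w+\phi U(\sigma)$. Let $\rho(x)$ be the expectation of $\e^{-q\sigma}$ when the initial reserve is $x$. Then
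\begin{equation}\label{linear}
f_w-f_{w'}=(w-w')\rho,\qquad \rho(x)<1\ \text{ for }x\in[0,z_2)\setminus\I .
\end{equation}
Write $[f]=f(z_2)-f(z_1)$, and define
\begin{align}
\zeta_w(z_1,z_2)&=\frac{z_2-z_1-c-[G_w]}{[W]},\nonumber\\
\xi(\beta,z_1,z_2)&=\frac{W(\beta)\bigl(z_2-z_1-c-\phi[\overline Z]\bigr)-[W]\bigl(K+\phi\beta-\phi\overline Z(\beta)\bigr)}{W(\beta)[Z]-(Z(\beta)-1)[W]} .\label{xi}
\end{align}
The next result is a renewal computation of the kind found in \cite{L09,WWW18,Y14}.

\begin{prop}\label{value}
For $x\le z_2$,
\begin{equation}\label{fw}
f_w(x)=G_w(x)+\zeta_w(z_1,z_2)W(x),\qquad \rho(x)=Z(x)-\frac{[Z]}{[W]}W(x).
\end{equation}
The value $\widehat V$ of the three-level strategy $(\beta,z_1,z_2)$ equals $f_w$ with
\begin{equation}\label{wdef}
w=\widehat V(\beta)-\phi\beta-K=\frac{\phi\mu}{q}+\xi(\beta,z_1,z_2).
\end{equation}
Explicitly, with $\xi=\xi(\beta,z_1,z_2)$,
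\begin{equation}\label{Vhat}
\widehat V(x)=\phi\Bigl(\overline Z(x)+\frac{\mu}{q}\Bigr)+\xi Z(x)+\frac{z_2-z_1-c-\phi[\overline Z]-\xi[Z]}{[W]}\,W(x),\qquad x\le z_2,
\end{equation}
and $\widehat V(x)=\widehat V(z_2)+x-z_2$ for $x>z_2$.
\end{prop}

\begin{proof}
The strong Markov property at $\tau^-\wedge\tau_{z_2}^+$ and \eqref{exit} show that $f_w-G_w$ is a multiple of $W$ on $(-\infty,z_2]$. The multiple is fixed by $[f_w]=z_2-z_1-c$. Likewise $\rho-Z$ is a multiple of $W$ there, and $[\rho]=0$. This proves \eqref{fw}.

The strong Markov property at $\sigma$ gives $\widehat V=f_w$ with $w=\widehat V(\beta)-\phi\beta-K$. By \eqref{Gform}, on $(-\infty,z_2]$ we have $\widehat V=\phi(\overline Z+\mu/q)+AZ+BW$, where $A=w-\phi\mu/q$ and $B$ is a constant. The conditions at $z_2$ and at $\beta$ read
\[
A[Z]+B[W]=z_2-z_1-c-\phi[\overline Z],\qquad A(Z(\beta)-1)+BW(\beta)=K+\phi\beta-\phi\overline Z(\beta).
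\]
The determinant of this system is $[W](1-\rho(\beta))>0$. Solving it gives $A=\xi$ and \eqref{Vhat}. The formula for $x>z_2$ follows from the initial dividend.
\end{proof}

For each terminal payment there is a best pair of dividend levels.

\begin{lem}\label{exist}
For every $w$, the function $\zeta_w$ attains a positive maximum on $\{0\le z_1<z_2<\infty\}$.
\end{lem}

\begin{proof}
The function $G_w$ is bounded and uniformly continuous on $[0,\infty)$. Hence $\zeta_w(0,z_2)>0$ for large $z_2$, and there is $d>0$ such that $\zeta_w<0$ when $z_2-z_1<d$. When $z_2-z_1\ge d$, we have $[W]\ge(1-\e^{-\Phi d})W(z_2)$. This grows exponentially in $z_2$, while the numerator of $\zeta_w$ grows at most linearly. The supremum may therefore be taken over a compact set on which $\zeta_w$ is continuous.
\end{proof}

\section{Characterization of the optimal strategy}\label{sec:4}

Call an admissible strategy \emph{late} if it takes at most one non-void action at any instant, and injects only when the reserve just before the action is in $\I$. We begin with the usual principle that injections should be postponed.

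\begin{lem}\label{late}
For every admissible strategy there is a late strategy whose value is at least as large.
\end{lem}

\begin{proof}
The function $\kappa$ is subadditive. By \eqref{cost}, we may therefore replace simultaneous actions by their sum. Let $U$ be the reserve of the resulting strategy.

We construct a new reserve $U-\Gamma$, where $\Gamma\ge0$ records postponed capital and starts from $0$. When the old strategy takes an action $\ell$, pay the dividend $(\Gamma+\ell)^-$ and replace $\Gamma$ by $(\Gamma+\ell)^+$. Whenever $\Gamma>0$ and $U-\Gamma\in\I$, inject $\Gamma$ and reset it to $0$.

The new reserve lies between $0$ and $U$. A dividend leaves $\Gamma=0$, so it is never accompanied by an injection. The new strategy pays dividends only when the old one does, and they are no larger. Each new injection uses capital from old injections made since the previous reset. Thus, up to any time, neither the number nor the total amount of injections has increased. By integration by parts, the same holds for their discounted sums. The new strategy is late, and \eqref{cost} proves the claim.
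\end{proof}

For the rest of this section, put
\[
v=\sup_{y\ge0}\bigl(V(y)-\phi y\bigr)-K .
\]
This is finite since $V(y)\le y+\mu/q$. Let $(z_1,z_2)$ be any maximizer of $\zeta_v$, and set
\[
u=G_v+\zeta_v(z_1,z_2)W,\qquad Q=z_2-z_1,\qquad \rho_1=\rho(z_1).
\]
The function $u$ does not depend on the choice of maximizer. It equals $v+\phi x$ on $\I$ and is bounded below on $[0,\infty)$. Maximality means that
\begin{equation}\label{grad}
u(b)-u(a)\ge b-a-c\quad(0\le a<b),\qquad u(z_2)-u(z_1)=Q-c .
\end{equation}

The next lemma adapts the local verification argument of \cite{APP07,APP15,L09}. It holds for every $K$.

\begin{lem}\label{local}
We have $V\le u$ on $\mathbb{R}$, and $V=u$ on $(-\infty,z_2]$. Moreover, for $x\le z_2$ and $\varepsilon>0$ there is an admissible strategy with value at least $V(x)-\varepsilon$ whose first injection time $\sigma$ satisfies $\E\,\e^{-q\sigma}=\rho(x)$.
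\end{lem}

\begin{proof}
Take a late strategy $\pi$ with first injection time $\sigma$. Let $\widetilde U$ be its reserve with this injection and all later actions left out. Consider
\[
M(t)=\e^{-q(t\wedge\sigma)}u\bigl(\widetilde U(t\wedge\sigma)\bigr)+\sum_{T_n\le t,\ T_n<\sigma}\e^{-qT_n}g(\ell_n).
\]
Between actions the reserve moves as $X$ does, and the next action comes no later than its first passage below $0$. By (M), $M$ evolves as a martingale on each such interval. By \eqref{grad}, a dividend cannot increase $M$. Hence $\E M(t\wedge T_n)\le u(x)$ for all $t$ and $n$.

The deficit at $\sigma$ is at most the amount injected. So, by admissibility, $M$ is bounded below by an integrable variable. Since $\widetilde U(\sigma)\in\I$, Fatou's lemma gives
\[
u(x)\ge\E\Bigl(\sum_{T_n<\sigma}\e^{-qT_n}g(\ell_n)+\e^{-q\sigma}\bigl(v+\phi\widetilde U(\sigma)\bigr)\Bigr).
\]
Given the history up to $\sigma$, the actions after $\sigma$ form an admissible strategy from $U(\sigma)$, driven by an independent copy of $X$. Together with the injection at $\sigma$, they are worth at most
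\[
V(U(\sigma))-\phi\bigl(U(\sigma)-\widetilde U(\sigma)\bigr)-K\le v+\phi\widetilde U(\sigma).
\]
Thus $V_\pi(x)\le u(x)$, and Lemma \ref{late} yields $V\le u$.

Since $V$ is non-decreasing, there is $y>0$ with $V(y)-\phi y-K>v-\varepsilon/2$. From $x\le z_2$, follow the $(z_1,z_2)$ rule until the reserve enters $\I$. Then inject up to $y$ and continue with a strategy worth at least $V(y)-\varepsilon/2$. By \eqref{fw}, the value is at least $f_v(x)-\varepsilon=u(x)-\varepsilon$. This proves the remaining assertions.
\end{proof}

Lemma \ref{local} leaves one question open: the best level to inject to might lie above $z_2$, where $V$ is unknown. To bound $V$ there, we average two strategies. Their ordinary convex combination would pay both sets of fees in full. The following construction instead waits, and then joins one of the two strategies at a randomized time.

\begin{lem}[Averaging]\label{average}
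Let $y<z$, $\theta\in(0,1)$ and $x=\theta y+(1-\theta)z$. Let $\pi^-$ be admissible from $y$, with first injection time $\sigma$. Let $\pi^+$ be late from $z$. Then
\begin{equation}\label{avg}
V(x)\ge\theta\bigl(V_{\pi^-}(y)-c\bigr)+(1-\theta)\bigl(V_{\pi^+}(z)-K\,\E\,\e^{-q\sigma}\bigr).
\end{equation}
\end{lem}

\begin{proof}
List the non-void actions of both strategies chronologically in one sequence $(T_n,\ell_n)$, placing those of $\pi^-$ first at equal times. Put $w_n=\theta$ if the $n$-th action belongs to $\pi^-$, and $w_n=1-\theta$ otherwise. After $n$ actions, write the reserves of $\pi^-$ and $\pi^+$ as
\[
x+X-a_n\qquad\text{and}\qquad x+X+b_n .
\]
Thus $a_0=x-y$, $b_0=z-x$ and $\theta a_0=(1-\theta)b_0$. Let $n^*\le\infty$ be the first $n$ with $a_n\le0$ or $b_n\le0$.

Set $(A_0,B_0)=(\theta,1-\theta)$. For $1\le n<n^*$, define
\[
(A_n,B_n)=\begin{cases}(B_{n-1}b_n/a_n,\ B_{n-1}),&\ell_n<0,\\ (A_{n-1},\ A_{n-1}a_n/b_n),&\ell_n>0,\end{cases}
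\]
and let $A_n=B_n=0$ for $n\ge n^*$. Then
\begin{equation}\label{balance}
A_na_n=B_nb_n\qquad\text{for all }n .
\end{equation}
Before $n^*$, a dividend lowers $b_n/a_n$ and an injection raises it. Hence both $(A_n)$ and $(B_n)$ are non-increasing.

For $s\in(0,1)\setminus\{\theta\}$, put
\[
S_n(s)=\begin{cases}-a_n,&s<\theta-A_n,\\ b_n,&s>\theta+B_n,\\ 0,&\text{otherwise}.\end{cases}
\]
We say that $s$ has \emph{joined} $\pi^-$ in the first case and $\pi^+$ in the second. Once it has joined a strategy, it stays with it. Let $\pi_s$ take the action $\ell_n(s)=S_n(s)-S_{n-1}(s)$ at time $T_n$. This is an adapted strategy, and $S_0=0$. Before joining, its reserve is $x+X$, which exceeds the reserve of $\pi^-$ because $a_n>0$. Afterwards its reserve is that of $\pi^-$ or $\pi^+$. So it is always non-negative.

We record three properties of the $n$-th step.

\emph{Mean.} By \eqref{balance}, $\int_0^1S_n(s)\,\dd s=-\theta a_n+(1-\theta)b_n$. Hence $\int_0^1\ell_n(s)\,\dd s=w_n\ell_n$.

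\emph{Sign.} Each $\ell_n(s)$ is zero or has the sign of $\ell_n$. This is clear if $s$ has joined earlier. Suppose that $\ell_n<0$ and that $s$ joins at step $n\le n^*$. Since $a_n\ge a_{n-1}>0$, joining $\pi^-$ is a downward move. Joining $\pi^+$ is possible only if $n=n^*$. In that case the action belongs to $\pi^+$, and the move is $b_n\le0$. The case $\ell_n>0$ is symmetric.

\emph{Fees.} Suppose that $\ell_n<0$ and $\ell_n(s)\ne0$. By the preceding paragraph, either $s$ follows the acting strategy after step $n$, or it has just joined $\pi^-$. The set of such $s$ has measure at most $w_n+A_{n-1}-A_n$. Symmetrically, if $\ell_n>0$, the set where $\ell_n(s)\ne0$ has measure at most $w_n+B_{n-1}-B_n$.

These properties and Fubini's theorem show that $\pi_s$ is admissible for almost every $s$. They also give
\begin{equation}\label{step}
\int_0^1g(\ell_n(s))\,\dd s\ge w_ng(\ell_n)-c(A_{n-1}-A_n)\one_{\{\ell_n<0\}}-K(B_{n-1}-B_n)\one_{\{\ell_n>0\}} .
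\end{equation}

The last term vanishes when $T_n<\sigma$. To see this, we may assume $n\le n^*$. Up to and including time $T_n$, the strategy $\pi^-$ only pays dividends, so its reserve just before the $n$-th action is non-negative. The reserve of $\pi^+$ exceeds it by $a_{n-1}+b_{n-1}>0$. Being late, $\pi^+$ does not inject either.

Multiply \eqref{step} by $\e^{-qT_n}$, sum over $n$, and take expectations. The decrements of $A$ add up to at most $\theta$, and those of $B$ to at most $1-\theta$. Thus $\int_0^1V_{\pi_s}(x)\,\dd s$ is at least the right-hand side of \eqref{avg}.
\end{proof}

Averaging at the point $z_2$ gives the required bound.

\begin{prop}\label{above}
For every $z>z_2$,
\[
V(z)\le V(z_2)+z-z_2+K\rho_1 .
\]
\end{prop}

\begin{proof}
Apply Lemma \ref{average} with $y=z_1$ and $x=z_2$, so that $\theta Q=(1-\theta)(z-z_2)$. Take $\pi^-$ from Lemma \ref{local} and $\pi^+$ from Lemma \ref{late}, with values tending to $V(z_1)$ and $V(z)$. Since $V(z_1)-c=V(z_2)-Q$, we obtain
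\[
V(z_2)\ge\theta\bigl(V(z_2)-Q\bigr)+(1-\theta)\bigl(V(z)-K\rho_1\bigr).
\]
Rearrange and divide by $1-\theta$.
\end{proof}

We can now show that injecting beyond $z_2$ is worthwhile only if the fee is large.

\begin{prop}\label{key}
Suppose that some $z>z_2$ satisfies
\begin{equation}\label{hyp}
V(z)-\phi z\ge\max_{0\le y\le z_2}\bigl(V(y)-\phi y\bigr).
\end{equation}
Then $K>K^*$.
\end{prop}

\begin{proof}
By \eqref{hyp}, $V(z)\ge V(z_1)+\phi(z-z_1)$. Combining this with Proposition \ref{above} and \eqref{grad} gives
\begin{equation}\label{first}
K\rho_1\ge c+kQ+k(z-z_2).
\end{equation}
In particular $\rho_1>0$. We shall bound $\rho_1$ from above and $z-z_2$ from below.

By \eqref{hyp}, the supremum defining $v$ may be taken over $(z_2,\infty)$. Hence \eqref{jump} gives $u(y)=V(y)\ge v+\phi y$ for all $y\le z_2$. Put $D(y)=u(y+Q)-u(y)$. Using $Q\le z_2$ and \eqref{grad}, we find
\[
D\ge\phi Q\ \text{ on }\I,\qquad D\ge Q-c\ \text{ on }[0,\infty),\qquad D(z_1)=Q-c .
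\]
So $z_1\notin\I$. Start $X$ from $z_1$ and fix $y\ge z_1$. The process $X+Q$ enters $\I$ no earlier than $X$. We may therefore apply (M) to both processes at the time $\tau^-\wedge\tau_y^+$ and subtract. This yields
\begin{equation}\label{Dineq}
Q-c\ge\phi Q\,\E_{z_1}\bigl(\e^{-q\tau^-};\tau^-<\tau_y^+\bigr)+D(y)\,\E_{z_1}\bigl(\e^{-q\tau_y^+};\tau_y^+<\tau^-\bigr).
\end{equation}

First take $y=z_2$, and call the two expectations $e^-$ and $e^+$. Renewal at the first dividend gives $\rho_1=e^-+e^+\rho_1$, where $e^+<1$. Since $D(z_2)\ge Q-c$, inequality \eqref{Dineq} gives $Q-c\ge\phi Q\rho_1$. Therefore $Q>c$, and
\begin{equation}\label{second}
\frac1{\rho_1}\ge R:=\frac{\phi Q}{Q-c}>\phi .
\end{equation}

Next write $z=y_0+nQ$ with $y_0\in[z_1,z_2)$ and an integer $n\ge1$. By Lemma \ref{local} and \eqref{hyp},
\[
\sum_{j=0}^{n-1}D(y_0+jQ)=u(z)-u(y_0)\ge V(z)-V(y_0)\ge n\phi Q .
\]
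Hence $D(y)\ge\phi Q$ for some $y\in[z_1,z-Q]$. For this $y$, \eqref{Dineq} and \eqref{exit} give
\[
Q-c\ge\phi Q\,\E_{z_1}\bigl(\e^{-q(\tau^-\wedge\tau_y^+)}\bigr)\ge\phi Q\,\e^{-\Phi(y-z_1)}\ge\phi Q\,\e^{-\Phi(z-z_2)} .
\]
That is, $z-z_2\ge(\ln R)/\Phi$. With \eqref{first} and \eqref{second}, we conclude that
\[
K\ge R(c+kQ)+\frac{kR\ln R}{\Phi}.
\]
The second term is strictly larger than $k\phi(\ln\phi)/\Phi$. For the first, put $s=Q-c>0$. Then
\[
R(c+kQ)=\phi\Bigl(ks+\frac{\phi c^2}{s}+(\phi+k)c\Bigr)\ge\phi\bigl(2\sqrt{k\phi}+\phi+k\bigr)c=K_0 .
\]
Thus $K>K^*$.
\end{proof}

The following theorem is the main result.

\begin{thm}\label{main}
Let $X$ be any SNL process with finite mean and non-monotone paths. Let $q,c>0$, $\phi>1$ and $0<K\le K^*$, with $K^*$ given by \eqref{Kstar}. Then the function $\xi$ in \eqref{xi} attains its maximum over all three-level strategies. Every maximizer $(\beta,z_1,z_2)$ satisfies $\beta\le z_1$, and its value $\widehat V$ satisfies
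\[
\widehat V(x)=V(x)\quad\text{for }x\le z_2,\qquad\quad 0\le V(x)-\widehat V(x)<K\quad\text{for }x>z_2 .
\]
In particular, this strategy is optimal among all admissible IDCI strategies from every initial reserve $x\le z_2$.
\end{thm}

\begin{proof}
Keep the maximizer $(z_1,z_2)$ of $\zeta_v$ chosen above. By Lemma \ref{local}, $V$ is continuous on $[0,z_2]$. By Proposition \ref{key}, the function $V(y)-\phi y$ attains its supremum $v+K$ over $[0,\infty)$, and it does so only in $[0,z_2]$.

Let $\beta$ be any point where the supremum is attained. On $\I$ we have $V(y)-\phi y=v$, so $\beta\notin\I$. For $y\in(z_1,z_2]$, \eqref{grad} gives
\[
V(y)-y\le V(z_2)-z_2+c=V(z_1)-z_1 .
\]
Since $\phi>1$, it follows that $\beta\le z_1$. Thus $(\beta,z_1,z_2)$ is a three-level strategy.

By Proposition \ref{value}, its value is $f_w$, where $w=f_w(\beta)-\phi\beta-K$. We also have $v=f_v(\beta)-\phi\beta-K$. Subtracting and using \eqref{linear} gives $w-v=(w-v)\rho(\beta)$, so $w=v$. Hence $\widehat V=u=V$ on $(-\infty,z_2]$. Proposition \ref{above} gives $V-\widehat V\le K\rho_1<K$ on $(z_2,\infty)$.

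From $x<0$, any three-level strategy is worth $\phi x+\phi\mu/q+\xi$, by \eqref{wdef}. The optimal triple just found therefore maximizes $\xi$, and the maximum is $v-\phi\mu/q$.

Finally, let $(\beta',z_1',z_2')$ be any maximizer of $\xi$, with value $\widehat V'$. By \eqref{wdef},
\[
V(\beta')\ge\widehat V'(\beta')=v+K+\phi\beta'\ge V(\beta').
\]
So $\beta'$ maximizes $V(y)-\phi y$. Hence $\beta'\le z_2$ and $\widehat V'(\beta')=u(\beta')$. As $W(\beta')>0$, \eqref{fw} shows that $\zeta_v(z_1',z_2')=\zeta_v(z_1,z_2)$. Thus $(z_1',z_2')$ also maximizes $\zeta_v$, and the preceding argument applies to $(\beta',z_1',z_2')$.
\end{proof}

\begin{rem}
Convexity of $\psi$ gives $q=\psi(\Phi)\ge\mu\Phi$. The theorem therefore applies whenever
\[
K\le K_0+\phi(\phi-1)(\ln\phi)\,\frac{\mu}{q}.
\]
If $\mu\ge0$, then $\Phi_q\to0$ as $q\downarrow0$. For such a process and arbitrary $c,K>0$ and $\phi>1$, the theorem applies for all sufficiently small $q$.
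\end{rem}

\begin{rem}
The second term of $K^*$ does not involve $c$. Suppose that $K\le\phi(\phi-1)(\ln\phi)/\Phi$. The value of each admissible strategy increases continuously as $c\downarrow0$. Hence also for $c=0$, the optimal value $V(0)$ is the supremum of the values of three-level strategies. We make no claim that this supremum is attained.
\end{rem}

\section{An example with constant claims}\label{sec:5}

In this section $X(t)=pt-aN(t)$, where $p,a>0$ and $N$ is a Poisson process with rate $\lambda$. A reserve just below $a$ cannot absorb a claim, whereas a reserve equal to $a$ can. It may then be right both to pay dividends below $a$ and to inject beyond $a$, which no three-level strategy does. Put
\[
\varepsilon=\frac q\lambda,\qquad \alpha=\frac{1}{1+\varepsilon},\qquad r=\frac{\lambda+q}{p},\qquad \Lambda=V(a)-V(0)-\phi a .
\]
By \eqref{jump}, we always have $\Lambda\le K$. For a fixed $y\in(0,a)$, define
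\begin{align*}
\delta&=\bigl((1-\phi\alpha)y-c\bigr)\frac{\e^{ra}-1}{\e^{ry}-1}-\phi(1-\alpha)a,\\
K_1&=\phi\varepsilon a+\min\Bigl\{\frac{\phi p}{\lambda},\ c+\frac{(\phi-\alpha)p}{\lambda}\Bigr\}.
\end{align*}
Neither quantity depends on $K$.

\begin{lem}\label{dich}
Assume $\phi\alpha<1$. Suppose that a three-level strategy $(\beta,z_1,z_2)$, with value $\widehat V$, is optimal from at least one initial reserve.
\begin{enumerate}
\item[(a)] If $z_2>a$, then $\Lambda\ge\delta$.
\item[(b)] If $z_2\le a$, then $\Lambda\le0$, $K\le K_1$, and
\begin{equation}\label{gap}
V(a)-\widehat V(a)\ge\alpha K+c-(1-\phi\alpha)a-\phi/r .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
We have $\widehat V=V$ at every level that the controlled reserve hits with positive probability. Otherwise, switching to a better strategy at the hitting time would increase the value. On $(-\infty,0)$, the difference $V-\widehat V$ is constant by Lemma \ref{local} and Proposition \ref{value}. A deficit occurs with positive probability, so the same switching argument shows that this constant is zero. Thus $\widehat V(\beta)-\phi\beta-K=v$. It follows that $\widehat V(\beta)=V(\beta)$ and that $\beta$ maximizes $V(x)-\phi x$ over $[0,\infty)$.

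Below $a$, every claim causes ruin. So \eqref{exit} and $W(0)=1/p$ give $W(x)=\e^{rx}/p$ and $Z(x)=\alpha+(1-\alpha)\e^{rx}$ on $[0,a]$. By \eqref{Vhat}, there is a constant $B$ such that
\begin{equation}\label{form}
\widehat V(x)=\widehat V(0)+\phi\alpha x+B(\e^{rx}-1),\qquad0\le x\le a\wedge z_2 .
\end{equation}

(a) With positive probability the reserve enters $[0,a)$, drifts slightly above $a$, is sent close to $0$ by a claim, and drifts up to $a$ again. It therefore hits each level in $(0,a]$ with positive probability. So $\widehat V=V$ on $(0,a]$, and also at $0$ because $V$ is non-decreasing. By \eqref{jump}, $V(y)-V(0)\ge y-c$. This says that $B(\e^{ry}-1)\ge(1-\phi\alpha)y-c$. Evaluating \eqref{form} at $a$ gives $\Lambda\ge\delta$.

(b) By \eqref{form}, the functions $\widehat V(x)-\phi x$ and $\widehat V(x)-x$ are strictly decreasing on $[0,z_2]$ if $B\le0$, and strictly convex there if $B>0$. The first is maximized at $\beta<z_2$, so $\beta=0$. Hence $V(0)=\widehat V(0)=v+K$ and $\Lambda\le0$. The second is larger at $z_1$ than at $z_2$, so its value at $z_1$ is at most its value at $0$. Consequently,
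\begin{equation}\label{hatVa}
\widehat V(a)=a-z_1-c+\widehat V(z_1)\le V(0)+a-c .
\end{equation}

Let $T$ be the time of the first claim, so that $\E\,\e^{-qT}=\alpha$ and $\E(pT\e^{-qT})=\alpha/r$. Started from $0$, the three-level strategy has a deficit at $T$. The discounted dividends before $T$, together with $\e^{-qT}U(T-)$, amount to at most $\int_0^Tp\e^{-qt}\,\dd t$, whose mean is $1/r$. Hence
\[
V(0)\le\phi/r+\alpha\bigl(V(0)-K-\phi a\bigr).
\]
Started from $a$, one can wait until $T$, when the reserve is $pT$. One can then keep this amount or pay it out, and continue as from $0$. So $V(a)\ge\alpha V(0)+(\alpha/r-\alpha c)^+$. Subtracting,
\begin{equation}\label{lower}
V(a)-V(0)\ge\alpha(K+\phi a)-\min\bigl\{\phi/r,\ \alpha c+(\phi-\alpha)/r\bigr\}.
\end{equation}
Since $\Lambda\le0$ and $\alpha r=\lambda/p$, this gives $K\le K_1$. Together with \eqref{hatVa}, it gives \eqref{gap}.
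\end{proof}

The next theorem shows that neither the condition nor the conclusion of Theorem \ref{main} leaves much room for improvement.

\begin{thm}\label{sharp}
Fix $q,c>0$ and $\phi>1$.
\begin{enumerate}
\item[(i)] For every $K>K_0$ there is a constant-claim process for which no three-level strategy is optimal from any initial reserve.
\item[(ii)] There is an absolute constant $C$ with the following property. Suppose that $\phi\le2$ and $0<\Phi\le1/c$. Then there are a constant-claim process with $\mu>0$ and $\Phi_q=\Phi$, and a fee $K\le CK^*$, for which no three-level strategy is optimal from any initial reserve.
\item[(iii)] For every $K>0$ there are a constant-claim process and an initial reserve from which no three-level strategy is optimal.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Choose $\lambda$ so that $\varepsilon=\sqrt k(\sqrt\phi+\sqrt k)$. Then
\[
1-\phi\alpha=\frac{\sqrt k}{\sqrt\phi+\sqrt k}>0 .
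\]
With $a_0=c/(1-\phi\alpha)$, we have $\phi\varepsilon a_0=K_0$. Choose $a>a_0$ with $\phi\varepsilon a<K$, and take $y\in(a_0,a)$. As $p\downarrow0$, we have $r\to\infty$, $\delta\to\infty$ and $K_1\to\phi\varepsilon a$. For small $p$, therefore, $K_1<K<\delta$. Since $\Lambda\le K$, both cases of Lemma \ref{dich} are impossible.

(ii) Choose $\lambda$ so that $\varepsilon=40k+320\sqrt{c\Phi}$. Let $p=2\lambda a$, so that $\mu=\lambda a>0$. The equation $\psi(\Phi_q)=q$ says that $s=a\Phi_q$ solves $2s-1+\e^{-s}=\varepsilon$. Its positive root does not depend on $a$ and lies in $[\varepsilon/2,\varepsilon]$. Taking $a=s/\Phi$ gives $\Phi_q=\Phi$.

We have $k/\varepsilon\le1/40$, and hence $\phi\alpha<1$. Since $c\Phi\le1$,
\[
(1-\alpha)a\ge\frac{\varepsilon^2}{2\Phi(1+\varepsilon)}\ge\frac{\min\{\varepsilon,\varepsilon^2\}}{4\Phi}\ge80c .
\]
Take $y=a/2$ and note that $ra=(1+\varepsilon)/2$. Then
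\[
\frac{\delta}{(1-\alpha)a}=\Bigl(1-\frac k\varepsilon-\frac{2c}{(1-\alpha)a}\Bigr)\frac{\e^{ra/2}+1}{2}-\phi\ge\frac{19}{20}\cdot\frac{9+\varepsilon}{8}-1-\frac{\varepsilon}{40}>0 .
\]
Also $\phi-\alpha\le2\varepsilon$, so $K_1\le c+6\varepsilon^2/\Phi$. Since $\phi\ln\phi\ge k$, we have $K^*\ge c+k^2/\Phi$. Thus $2K_1\le CK^*$ for an absolute constant $C$.

If no three-level strategy is optimal when $K=2K_1$, we are done. Otherwise case (a) of Lemma \ref{dich} holds for that fee, so $\Lambda\ge\delta$. Each $V(x)$ is a finite supremum of affine functions of $K$, and is therefore continuous in $K>0$. So $\Lambda$ is continuous in $K$. Since $\Lambda\le K$, there is $K\in(0,2K_1)$ with $\Lambda=\delta/2$. For this fee, both cases of Lemma \ref{dich} are impossible.

(iii) Take $\lambda$ and $a_0$ as in (i). Choose $a>a_0$ with $(1-\phi\alpha)a-c<\alpha K$, and take $y\in(a_0,a)$. For small $p$ we have $\delta>K$, which excludes case (a). For small $p$ the right-hand side of \eqref{gap} is also positive. Hence no three-level strategy is optimal from the initial reserve $a$.
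\end{proof}

Theorems \ref{main} and \ref{sharp}(i) together identify the costs for which three levels suffice regardless of the risk.

\begin{cor}\label{iff}
Fix $q,c,K>0$ and $\phi>1$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every SNL process with finite mean and non-monotone paths, some three-level strategy is optimal from the initial reserve $0$.
\item[(b)] $K\le\phi\bigl(\sqrt\phi+\sqrt{\phi-1}\bigr)^2c$, that is,
\[
\sqrt{\frac cK}+\sqrt{1-\frac1\phi}\ \ge\ 1 .
\]
\end{enumerate}
\end{cor}

We have not tried to optimize the constant $C$ in Theorem \ref{sharp}(ii). The exact threshold within the class of processes with a positive safety loading remains open.

\end{document}
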